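# Result Diversification with MST-Diversity: Breaking the 1/4 Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Result diversification asks for $k$ items of a metric space that are both good and different from one another. A standard measure of difference is the weight of the minimum spanning tree (MST) on the selected items. Maximizing this measure alone is the remote-MST problem. Its best polynomial-time approximation ratio has been $1/4$ since 1995, while any constant ratio above $1/2$ is NP-hard to achieve. In this paper, we give a randomized polynomial-time algorithm with ratio $1/(4\ln 2)-\epsilon\approx 0.3607-\epsilon$, for every metric and every $k$. The guarantee persists when a modular quality function is added to the objective. When all distances are powers of two, a class containing NP-hard instances, the ratio is the optimal $1/2-\epsilon$. For monotone submodular quality we obtain the ratio $0.229$, whereas the guarantees proved for greedy and evolutionary algorithms decay as $1/\log k$. The algorithm rounds a linear program over small clusters at several distance scales, treating the scales independently.

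## 1 Introduction

A summary of a document collection, or the first page of a search result, should contain useful items that do not repeat one another. Given a ground set $V$ of $n$ items with a metric $d$, this task is commonly modeled as

$$\arg\max\nolimits_{X\subseteq V}\ f(X)+\lambda\cdot div(X)\quad s.t.\quad |X|=k,$$

where the quality $f$ is monotone submodular, $\lambda\ge0$, and the diversity $div$ is determined by $d$. Dasgupta *et al.* [9] and Qian *et al.* [17] studied three choices of $div$: the sum of the distances in $X$, their minimum, and the weight $mst(X)$ of a minimum spanning tree of $X$.

The first two measures are well understood. For the sum, Borodin *et al.* [6] obtained the ratio $1/2$ with any monotone submodular $f$, which is optimal under the planted clique assumption. For the minimum with $f=0$, Ravi *et al.* [18] proved that $1/2$ is achievable, and optimal unless P = NP.

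The third measure is unresolved even for $f=0$, where the problem is called *remote-MST* or *remote-tree*. Halldórsson *et al.* [11] showed that the farthest-first greedy algorithm has ratio exactly $1/4$, and that any constant above $1/2$ is NP-hard to achieve. They gave better algorithms for the Euclidean plane and for trees. For general metrics, $1/4$ is still listed as the best ratio in [16], and we know of no later improvement. Related measures have seen progress, including the sum of nearest-neighbor distances [4] and the minimum matching [1, 14].

With a quality term, the published guarantees for mst-diversity are weaker. Dasgupta *et al.* [9] proved the ratio $1/(3\log k)$ for a greedy algorithm, and Qian *et al.* [17] proved $(1-1/\mathrm e)/(2\log k)$ for the evolutionary algorithm GSEMO.

We obtain the following results, each in expectation and for every fixed $\epsilon>0$.

- For modular $f$, and in particular for remote-MST, the ratio $1/(4\ln2)-\epsilon\approx0.3607-\epsilon$ is achievable in polynomial time (**Theorem 1**). There is no restriction on the metric or on $k$, and the output has exactly $k$ items.
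- If in addition all nonzero distances are powers of two, the same algorithm achieves $1/2-\epsilon$, which is optimal (**Corollary 1**).
- For monotone submodular $f$, the ratio $1/(4\ln 2+\mathrm e/(\mathrm e-1))-\epsilon\approx0.2296-\epsilon$ is achievable (**Theorem 2**).

The difficulty is that an MST edge measures the gap between two clusters rather than two items. Packing disjoint balls, as Bhaskara *et al.* [4] did for nearest-neighbor distances, does not capture such gaps. One can pack neighborhoods of clusters instead, but then the choices made at larger scales break the smaller clusters apart. We therefore let each scale make its own random choices, and raise the selection rate of every item to offset its chance of being blocked from above. The key is a family of linear constraints ensuring that these raised rates leave enough room for the smaller scales. An optimal solution satisfies the constraints when consecutive scales differ by a factor of two.

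The analysis also uses established tools: Bird's allocation of MST cost [5], counting components at geometric scales [8, 14], exponential clocks [7, 13], ball growing [3], and moats [10].

Section 2 defines the problem, and Section 3 presents the algorithm. Sections 4 and 5 treat modular and submodular quality, respectively. Section 6 concludes.

## 2 Result Diversification with MST-Diversity

**Definition 1 (Result Diversification with MST-Diversity).** The input consists of a metric $d$ on $V$, a monotone submodular function $f$ with $f(\emptyset)=0$, a number $\lambda\ge0$ and an integer $k\le n$. The task is to maximize
$$g(X)=f(X)+\lambda\cdot mst(X)\quad s.t.\quad |X|=k.$$

Let $X^*$ be an optimal solution and $\mathrm{OPT}=g(X^*)$. The function $f$ is modular if $f(X)=\sum_{a\in X}f(a)$. We will use the greedy algorithm to fix the unit of length.

**Lemma 1 ([11]).** *One can compute in polynomial time a set $G$ of $k$ items such that $mst(G)\ge mst(X)/4$ for every set $X$ of $k$ items.*

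For $t\ge0$, let $B(K,t)=K\cup\{u\in V: d(u,K)<t\}$, and write $B(a,t)$ when $K=\{a\}$. The length of an edge $e$ is $d_e$.

The *$s$-components* of a nonempty set $X$ are the connected components of the graph that joins items of $X$ at distance less than $s$. Their number is $c_s(X)$. They are exactly the parts left when all edges of length at least $s$ are deleted from an MST of $X$. Hence

$$mst(X)=\int_0^\infty (c_s(X)-1)\,ds. \tag{1}$$

Shortcutting a doubled tree gives the standard bound

$$mst(Y)\le 2\,mst(X)\quad\text{for } Y\subseteq X. \tag{2}$$

**Definition 2 (Share).** For each nonempty $K\subseteq V$, fix a rooted MST of $K$. Every non-root item *owns* the edge to its parent. For $t>0$, the share $\sigma_{K,t}(a)$ is $t$ if $a$ is the root, and $\min\{d_e,t\}$ if $a$ owns $e$.

This is Bird's allocation [5], truncated at $t$.

**Lemma 2.** *For $0<s\le t$, each $s$-component of $K$ has exactly one item with $\sigma_{K,t}(a)\ge s$. Consequently, $\sum_{a\in K}\sigma_{K,t}(a)=\int_0^t c_s(K)\,ds$.*

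*Proof.* Each $s$-component is a subtree of the MST. Its top item is the root or owns an edge of length at least $s$. All its other items own shorter edges. Integrating over $s$ gives the second claim. ∎

## 3 Multi-level Rounding Algorithm

In Sections 3 and 4, $f$ is modular and $1/\epsilon\ge20$ is an integer. The notation $O(\cdot)$ hides absolute constants, and $O_\epsilon(\cdot)$ hides constants depending only on $\epsilon$.

### 3.1 Preprocessing

The case $\lambda=0$ is trivial, so we absorb $\lambda$ into $d$ and assume $\lambda=1$. Two further cases are handled directly.

- If $k$ is below a sufficiently large constant $k_0(\epsilon)$, we enumerate all solutions.
- If $n\le(1+5\epsilon)k$, we return the root of the MST of $V$ together with the $k-1$ other items for which $f(a)$ plus the length of the owned edge is largest.

Otherwise, we multiply $f$ and $d$ by a common factor so that $mst(G)=k/4$ in Lemma 1. Then

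$$mst(X)\le k\ \text{ whenever } |X|=k,\qquad \mathrm{OPT}\ge k/4. \tag{3}$$

Let the *net* $N$ be a maximal set of items with pairwise distances at least $1/\epsilon$. Every item is at distance less than $1/\epsilon$ from $N$. By Eqs. (2) and (3), every set of at most $k$ items has MST weight at most $2k$. Thus $(\min\{|N|,k\}-1)/\epsilon\le2k$, which gives

$$|N|\le3\epsilon k,\qquad mst(N)\le 2k. \tag{4}$$

The algorithm tries every integer $T$ from $1/\epsilon$ to a constant $T_{\max}(\epsilon)$, specified in Section 4.1. Given $T$, let $q$ be the least positive integer with $(1+1/T)^q\ge2Tq$, and put $R=R(T)=2Tq$. Since $q>T$, we have $R\ge T/\epsilon$.

We cut the net into *pieces*. Start with $W=N$, and look for a nonempty $P\subseteq W$ such that

$$|P|\le R,\qquad \mathrm{diam}(P)\le2R,\qquad |W\cap B(P,2T)|\le(1+1/T)|P|.$$

While one exists, declare $P$ a piece and remove $W\cap B(P,2T)$ from $W$. The removed items outside $P$ are *discarded*. From now on, $W$ denotes the final remainder.

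**Lemma 3.** *Distinct pieces are at distance at least $2T$, and at most $|N|/T$ items are discarded. Moreover, $W\subseteq B(Z,2R)$ for a set $Z$ with $|Z|\le|N|/R$.*

*Proof.* The first two claims follow from the construction. For $v\in W$, put $P_0=\{v\}$ and $P_{i+1}=W\cap B(P_i,2T)$, so that $P_q\subseteq B(v,R)$. If $|P_q|<R$, the stopping condition gives $|P_{i+1}|>(1+1/T)|P_i|$ for all $i<q$, contradicting the choice of $q$. Hence $|W\cap B(v,R)|\ge R$.

Let $Z$ be a maximal subset of $W$ with pairwise distances at least $2R$. The balls $B(z,R)$, $z\in Z$, are disjoint, so $|Z|\le |N|/R$. ∎

### 3.2 Linear Program

Let $J$ be the least integer with $2^{1-J}T\le\epsilon$. The *levels* $0,1,\ldots,J$ have radii $t_0=0$ and $t_j=2^{j-J}T$ for $j\ge1$. Thus $2t_{j-1}\le t_j$ and $t_J=T$.

Each level has a family $\mathcal K_j$ of sets, called *configurations*. Each item $a$ of a configuration $K$ has a share $\sigma_K(a)$ and a coefficient $\kappa_K(a)$, as in the table. A set occurring at two levels counts as two configurations.

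| Level | Configurations | $\sigma_K(a)$ | $\kappa_K(a)$ |
|---|---|---|---|
| $j=0$ | singletons | $\sigma_{V,T}(a)$ | $1$ |
| $0<j<J$ | nonempty sets of at most $R$ items | $\sigma_{K,t_j}(a)$ | $1$ at the root of $K$, otherwise $1/2$ |
| $j=J$ | pieces | $\sigma_{N,T}(a)$ | $1$ |

The variables are $x_K\ge0$ for each configuration, and $h_j(u)$ for $0\le j<J$ and $u\in V$. Set $h_{-1}(u)=\epsilon$, $h_J(u)=1$, and

$$p_j(u)=\sum_{K\in\mathcal K_j:\ u\in B(K,t_j)}x_K .$$

The linear program maximizes

$$val(x)=\sum_Kx_K\sum_{a\in K}\kappa_K(a)\big(f(a)+\sigma_K(a)\big)$$

subject to

$$\sum_Kx_K\sum_{a\in K}\kappa_K(a)=(1+3\epsilon)k, \tag{5}$$

$$p_j(u)+h_{j-1}(u)\le h_j(a)\qquad\text{for all } 0\le j\le J,\ a\in V,\ u\in B(a,t_j). \tag{6}$$

Taking $u=a$ shows that $\epsilon\le h_0(a)\le\cdots\le h_J(a)=1$. The value $h_j(a)$ will be a lower bound on the probability that the levels above $j$ leave $a$ unblocked.

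The program is feasible: use only level 0, with $x_{\{a\}}=(1+3\epsilon)k/n\le1-\epsilon$, and set $h_j=1$ for $j\ge0$. Let $\mathrm{LP}_T$ be its optimum.

To control the size of the rounded solution, we remove configurations that block too much. Let $w(a)=\sum_{K\ni a}\kappa_K(a)x_K$ and $w(A)=\sum_{a\in A}w(a)$. A configuration $K$ of level $j\ge1$ is *heavy* if $w(B(K,t_j))>k^{1/3}$. To *demote* it, we do the following:

1. Add $\kappa_K(a)x_K$ to the level-0 variable of each $a\in K$.
2. Add $x_K$ to $h_i(u)$ for all $0\le i<j$ and $u\in B(K,2t_i)$.
3. Set $x_K=0$.

Lemma 8 below shows that this preserves feasibility.

### 3.3 Rounding

Consider $K\in\mathcal K_j$ with $x_K>0$. Let $\xi_1<\xi_2<\cdots$ be the distinct values of $x_K/h_j(a)$ over $a\in K$, and put $\xi_0=0$. The *layers* of $K$ are the sets

$$Q=\{a\in K: x_K/h_j(a)\ge\xi_i\},\qquad\text{with rates } r_Q=\xi_i-\xi_{i-1}\quad(i\ge1).$$

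Layers of different configurations are regarded as distinct. For nonempty $A\subseteq K$, the layers of $K$ that meet $A$ have total rate $\max_{a\in A}x_K/h_j(a)$. The *anchor* of a layer $Q$ is the root of $K$ if that root lies in $Q$, and an arbitrary item of $Q$ otherwise.

A layer $Q$ of level $j$ *covers* the items of $B(Q,t_j)$. Let $\ell_j(u)$ be the total rate of the level-$j$ layers covering $u$. By Eq. (6),

$$\ell_j(u)=\sum_{K\in\mathcal K_j:\,u\in B(K,t_j)}\ \max_{a\in K\cap B(u,t_j)}\frac{x_K}{h_j(a)}\ \le\ \frac{p_j(u)}{p_j(u)+h_{j-1}(u)}\ \le\ 1-\frac{h_{j-1}(u)}{h_j(u)}<1. \tag{7}$$

Each layer $Q$, of level $j$ and with anchor $b$, receives two exponential random variables: $\zeta_Q$ with rate $r_Q$, and $\zeta'_Q$ with rate $1-\ell_j(b)$. All these *clocks* are independent. We say that

- $Q$ is *active* if $\zeta_Q\le1/\epsilon$;
- $Q$ *wins at* $a\in Q$ if it has the smallest $\zeta$ among the level-$j$ layers covering $a$;
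- $Q$ is *open* if it is active, wins at its anchor, and satisfies $\zeta_Q<\zeta'_Q$;
- $Q$ *keeps* $a\in Q$ if $Q$ is open, $Q$ wins at $a$, and no open layer of a higher level covers $a$.

Ties have probability zero, and an item is kept by at most one layer. If that layer belongs to $K$, we say that $K$ keeps $a$, and write $\sigma(a)=\sigma_K(a)$.

**Algorithm 1: Multi-level Rounding**

**Input:** modular $f$, metric $d$, $\lambda$, budget $k$, and accuracy $\epsilon$
**Output:** a set of exactly $k$ items
**Process:**

1. Handle the easy cases, rescale, and compute $N$ as in Section 3.1.
2. For each $T=1/\epsilon,\ldots,T_{\max}(\epsilon)$:
   - (a) Compute the pieces, solve the linear program, and demote all heavy configurations.
   - (b) Draw the clocks, and let $S$ be the set of kept items.
   - (c) If $|S|<k$, let $X_T$ be any $k$ items and skip (d) and (e).
   - (d) Let $X_T$ start as the set $S'$ of the $k-|N|$ items of $S$ with largest $f(a)+\sigma(a)$.
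   - (e) Add one item from each $T$-component of $V$ that $S'$ misses, taken from $S$ when possible. Then add items of $S$ until $|X_T|=k$.
3. Return the set $X_T$ with largest $g(X_T)$.

Step (e) never exceeds the budget, because every $T$-component of $V$ contains a net item. The linear programs have size $n^{O_\epsilon(1)}$, so the running time is polynomial for fixed $\epsilon$.

## 4 Analysis for Modular Quality

**Theorem 1.** *For the problem in Definition 1 with modular $f$, Algorithm 1 returns a set $X$ with $|X|=k$ and*
$$\mathbb E[g(X)]\ge\Big(\frac1{4\ln2}-O(\epsilon)\Big)\cdot\mathrm{OPT}.$$

Rescaling $\epsilon$ gives the ratio stated in the introduction.

For $y,\delta>0$, let $\lfloor y\rfloor_\delta$ be the largest number of the form $\delta2^i$, $i\in\mathbb Z$, that is at most $y$. Define

$$\Phi_\delta=\frac{f(X^*)}2+\sum_{e\in \mathrm{MST}(X^*)}\Big\lfloor \frac{d_e}2\Big\rfloor_\delta,\qquad H_T=\int_T^\infty(c_s(V)-1)\,ds.$$

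Note that $\Phi_\delta\le\mathrm{OPT}/2$. The proof of Theorem 1 rests on two lemmas, proved in the next two subsections. The first says that the linear program has a good solution, and the second that rounding preserves its value.

**Lemma 4.** *For every $\delta>0$, some $T$ tried by Algorithm 1 satisfies $\mathrm{LP}_T+H_T\ge\Phi_\delta-O(\epsilon)\mathrm{OPT}$.*

**Lemma 5.** *Every $T$ tried by Algorithm 1 satisfies $\mathbb E[g(X_T)]\ge(1-7\epsilon)(\mathrm{LP}_T+H_T)-O(\epsilon)\mathrm{OPT}$.*

### 4.1 Value of the Linear Program

We first choose $T$. Define integers

$$\tau_1=1/\epsilon,\qquad \tau_{i+1}=\epsilon^{-2}\max\{R(T):\tau_i\le T<2\tau_i\},\qquad T_{\max}=2\tau_{1/\epsilon}.$$

The MSTs of $X^*$ and $N$ have total length at most $3k$. Hence, for some $i\le1/\epsilon$, their edges with lengths in $[\tau_i,\tau_{i+1})$ have total length at most $3\epsilon k$. Call these edges *medium*. Edges of length below $\tau_i$ are *short*, and the rest are *long*.

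Let $T^*$ be the number in $[\tau_i,2\tau_i)$ that equals $\delta$ times a power of two, and let $T$ be its integer part. Then $(1-\epsilon)T^*\le T\le T^*$, so

$$\lfloor y\rfloor_T\ge(1-\epsilon)\lfloor y\rfloor_\delta\quad\text{for all } y>0. \tag{8}$$

Short edges have length less than $T$, and long edges have length at least $R/\epsilon^2$.

For $0<j<J$, consider a $2t_j$-component $C$ of $X^*$ with $|C|\le R$. Call $C$ a *cluster of level $j$* if $j=J-1$, or if the $2t_{j+1}$-component containing $C$ has more than $R$ items. Clusters are pairwise disjoint. They account for the short edges.

**Lemma 6.** *Regarding each cluster as a configuration of its level,*
$$\sum_{\text{clusters }C}\ \sum_{a\in C}\kappa_C(a)\sigma_C(a)\ \ge\sum_{\text{short }e\in\mathrm{MST}(X^*)}\lfloor d_e/2\rfloor_T-2\epsilon k .$$

*Proof.* Let $\psi(y)$ be the sum of $t_i/2$ over all $0<i<J$ with $2t_i\le y$. If $i$ is the largest such index, then $\psi(y)=t_i-t_1/2$.

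Let $C$ be a cluster of level $j$. Every edge of its MST has $d_e<2t_j$, so $\psi(d_e)\le\min\{d_e,t_j\}/2$. Also $\sum_{i=1}^jt_i/2\le t_j$. Therefore

$$\sum_{a\in C}\kappa_C(a)\sigma_C(a)=t_j+\sum_{e\in\mathrm{MST}(C)}\frac{\min\{d_e,t_j\}}2\ \ge\ \sum_{i=1}^j\frac{t_i}2\,c_{2t_i}(C).$$

For $0<i<J$, every $2t_i$-component of $X^*$ with at most $R$ items is a $2t_i$-component of a cluster of level at least $i$. At most $k/R$ components are larger. Summing over the clusters thus gives at least

$$\sum_{i=1}^{J-1}\frac{t_i}2\Big(c_{2t_i}(X^*)-\frac kR\Big)\ \ge\sum_{e\in\mathrm{MST}(X^*)}\psi(d_e)-\frac{Tk}R .$$

A short edge has $\psi(d_e)\ge\lfloor d_e/2\rfloor_T-t_1/2$. The claim follows from $t_1\le\epsilon$ and $T/R\le\epsilon$. ∎

A long edge may separate components that are too large to enumerate. We account for these edges with the net. Let $\mathcal P$ be the family of pieces at distance at least $2T$ from $X^*$.

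**Lemma 7.** *It holds that*
$$\sum_{P\in\mathcal P}\sum_{a\in P}\sigma_{N,T}(a)+H_T\ \ge\sum_{\text{long }e\in\mathrm{MST}(X^*)}\frac{d_e}2-O(\epsilon)k.$$

*Proof.* Put $s_0=R/\epsilon$. A *moat* is a pair $(s,C)$ in which $s\ge s_0$ and $C\ne X^*$ is a $2s$-component of $X^*$. We measure a set of moats by integrating their number over $s$. The MST of $X^*$ has at most $\epsilon^2k/R$ long edges, so all moats together have measure at least

$$\int_{s_0}^\infty(c_{2s}(X^*)-1)\,ds\ \ge\sum_{\text{long }e}\Big(\frac{d_e}2-s_0\Big)\ \ge\sum_{\text{long }e}\frac{d_e}2-\epsilon k. \tag{9}$$

For fixed $s$, the sets $B(C,s)$ are disjoint and each contains a net item. Hence every moat $(s,C)$ is *crossed* by an edge of $\mathrm{MST}(N)$, meaning that the edge has exactly one end in $B(C,s)$.

We claim that an edge $uv$ crosses moats of measure at most $d(u,v)$. Let $o_u,o_v$ be items of $X^*$ nearest to $u,v$. Suppose that $u\in B(C,s)$ and $v\notin B(C,s)$. Then $s>d(u,o_u)$ and $o_u\in C$, so $s$ determines $C$. If $o_v\notin C$, then $2s\le d(o_u,o_v)$. If $o_v\in C$, then $s\le d(v,o_v)\le d(u,v)+d(u,o_u)$. In both cases,

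$$2s\le d(u,o_u)+d(u,v)+d(v,o_v).$$

So $s$ lies in an interval of length $(d(u,v)+d(v,o_v)-d(u,o_u))/2$. Adding the case with $u$ and $v$ exchanged proves the claim.

We now bound the measure crossed by each type of edge of $\mathrm{MST}(N)$.

(1) *Long edges.* Mapping every item to a nearest net item shows that $c_s(V)\ge c_{s+2/\epsilon}(N)$. Therefore
$$H_T\ge\sum_{e\in\mathrm{MST}(N)}\max\{0,\ d_e-T-2/\epsilon\}.$$
There are at most $2\epsilon^2k/R$ long edges, and $T+2/\epsilon\le R$. Their total length is thus at most $H_T+\epsilon k$.

(2) *Medium edges, and short edges owned by discarded items.* Their total length is at most $3\epsilon k+T\cdot|N|/T\le6\epsilon k$.

(3) *Short edges owned by items of pieces in $\mathcal P$.* The length of each equals the share $\sigma_{N,T}$ of its owner.

(4) *Short edges owned by items of other pieces.* Both ends are within $2R+3T<s_0$ of a single item of $X^*$, so no moat is crossed.

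(5) *Short edges owned by items of $W$.* By Lemma 3, both ends are at distance less than $3R$ from some $z\in Z$. If the edge crosses $(s,C)$, then $|d(z,C)-s|<3R$. Fix an item $o_z\in X^*$ nearest to $z$.

If $o_z\in C$, then $s$ determines $C$ and lies within $3R$ of $d(z,o_z)$. Over all $z$, such moats have measure at most $6R|Z|\le18\epsilon k$.

If $o_z\notin C$, then $d(o_z,C)<2s+6R$. By the cut property, $\mathrm{MST}(X^*)$ has an edge leaving $C$ with length in $[2s,2s+6R)$. A given edge plays this role only for $s$ in an interval of length $3R$, and for at most two components at each $s$. Its length must be at least $2s_0$, and at most $k/(2s_0)$ edges are that long. Such moats therefore have measure at most $6Rk/(2s_0)=3\epsilon k$.

Adding the five bounds and comparing with Eq. (9) proves the lemma. ∎

**Proof of Lemma 4.** We construct two solutions of Eq. (6), and mix them to satisfy Eq. (5).

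For the first solution, select all clusters, all pieces in $\mathcal P$, and the level-0 singletons of those items of $X^*$ that lie in no cluster. Give each selected configuration the value $x_K=1-\epsilon$, and all others the value 0. For $0\le j<J$, let $X_j^*$ be the union of the selected configurations of levels at most $j$. Set

$$h_j(u)=\begin{cases}1,&u\in B(X^*_j,2t_j),\\ \epsilon,&\text{otherwise.}\end{cases}$$

Eq. (6) is immediate for $j=0$. For $j\ge1$, the selected configurations of level $j$ are at distance at least $2t_j$ from each other and from $X^*_{j-1}$. Because $2t_{j-1}\le t_j$, their neighborhoods $B(K,t_j)$ and the set $B(X^*_{j-1},2t_{j-1})$ are pairwise disjoint. Thus $p_j(u)+h_{j-1}(u)$ is either $\epsilon$ or 1, which settles $j=J$. If it is 1 and $j<J$, then $u\in B(X_j^*,t_j)$, so $h_j(a)=1$ for every $a\in B(u,t_j)$. Hence Eq. (6) holds.

For this solution, the left side of Eq. (5) is at most $k+|N|\le(1+3\epsilon)k$. Every item of $X^*$ has coefficient at least $1/2$. Lemmas 6 and 7, Eq. (8), and the bound on the medium edges give

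$$val(x)+H_T\ge(1-\epsilon)^2\Phi_\delta-O(\epsilon)k.$$

For the second solution, give every level-0 singleton the value $1-\epsilon$, use no other configuration, and set $h_j=1$ for $j\ge0$. Eq. (6) holds, and the left side of Eq. (5) is $(1-\epsilon)n\ge(1+3\epsilon)k$. By Lemma 2 and Eqs. (1) and (2),

$$val(x)+H_T\ge(1-\epsilon)\big(f(V)+mst(V)\big)\ge(1-\epsilon)\Phi_\delta.$$

Some convex combination of the two solutions satisfies Eq. (5). Since $k\le4\,\mathrm{OPT}$, the lemma follows. ∎

### 4.2 Loss of the Rounding

Fix any $T$ tried by the algorithm. The quantities $T$, $R$ and $J$ are all $O_\epsilon(1)$.

**Lemma 8.** *Demoting all heavy configurations preserves $w$ and feasibility, and decreases $val(x)$ by at most $O_\epsilon(k^{2/3})$.*

*Proof.* Consider the demotion of $K\in\mathcal K_j$. It preserves $w$, and hence Eq. (5) and the quality part of $val$. We check Eq. (6) at each level $i$.

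For $i=0$, the left side grows by at most $x_K$, and only on $K$, where the right side grows by $x_K$. For $1\le i\le j$, the value $h_{i-1}(u)$ grows only if $u\in B(K,2t_{i-1})\subseteq B(K,t_i)$. When $i<j$, $h_i(a)$ then grows equally for all $a\in B(u,t_i)$. When $i=j$, $p_j(u)$ falls equally. Higher levels are unaffected.

Before the demotions, each level satisfies
$$\sum_{K\in\mathcal K_j}x_K\,w(B(K,t_j))=\sum_uw(u)p_j(u)\le2k.$$
Its heavy configurations thus have total $x$-value at most $2k^{2/3}$. Each has total share at most $RT$, which proves the bound on the loss. ∎

From now on, $(x,h)$ is the solution after demotion. The next lemma explains the coefficients $\kappa$.

**Lemma 9.** *For every configuration $K$ and every $a\in K$, $\Pr[K\text{ keeps }a]\ge(1-\epsilon)\kappa_K(a)x_K$.*

*Proof.* Let $Q\ni a$ be a layer of $K$, with level $j$ and anchor $b$. The clocks of the level-$j$ layers covering $b$, together with $\zeta'_Q$, have total rate exactly 1. Adding the level-$j$ layers that cover $a$ gives a total rate $\mu\in[1,2]$, by Eq. (7). Hence

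$$\Pr[Q\text{ is open and wins at }a]=\frac{r_Q}{\mu}\big(1-\mathrm e^{-\mu/\epsilon}\big). \tag{10}$$

If $\kappa_K(a)=1$, then $\mu=1$. Indeed, either $a=b$, or $K$ is a piece, in which case no other layer of level $J$ covers $a$. So Eq. (10) is always at least $(1-\epsilon)\kappa_K(a)r_Q$.

Taking $a=b$ in Eq. (10) shows that every layer is open with probability at most its rate. By the union bound and Eq. (7), the probability that no open layer of level $i$ covers $a$ is at least $h_{i-1}(a)/h_i(a)$. Whether a layer is open depends only on the clocks of its own level. Thus $a$ escapes all levels above $j$ with probability at least

$$\prod_{i=j+1}^J\frac{h_{i-1}(a)}{h_i(a)}=h_j(a),$$

independently of level $j$. The layers of $K$ containing $a$ have total rate $x_K/h_j(a)$, and at most one of them keeps $a$. Summing over them proves the claim. ∎

Next, the shares of the kept items add up, even though they come from different trees.

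**Lemma 10.** *If $|S|\ge k$, then $g(X_T)\ge\sum_{a\in S'}(f(a)+\sigma(a))+H_T-T$.*

*Proof.* Suppose that a layer $Q$ of level $j\ge1$ keeps $a$, and a different layer $Q'$ keeps $b$. We claim that $d(a,b)\ge t_j$. If the levels differ, this holds because the higher layer does not cover the item kept by the lower one. If the levels agree and $d(a,b)<t_j$, then both layers cover both items, so each has a smaller clock than the other, which is impossible.

Fix $s\le T$, and consider the kept items with $\sigma(a)\ge s$. If such an item is kept at a level $j\ge1$, then $s\le t_j$, so its $s$-component in $S$ contains only items kept by the same layer. By Lemma 2, applied to the configuration or, for a piece, to $N$, no other item of that component has share at least $s$. Two such items kept at level 0 lie in different $s$-components of $V$, again by Lemma 2. Therefore all these items lie in distinct $s$-components of $S$.

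The items of $X_T\setminus S$ lie in $T$-components of $V$ that miss $S$, so they join none of these components. Consequently,
$$c_s(X_T)\ge|\{a\in S':\sigma(a)\ge s\}|\quad\text{for } s\le T.$$
For $s>T$, the set $X_T$ meets every $s$-component of $V$, so $c_s(X_T)\ge c_s(V)$. Eq. (1) completes the proof. ∎

It remains to control the number of items. For the analysis only, define $y(a)=0$ for $a\notin S$, and

$$y(a)=\frac{(1-\epsilon)\kappa_K(a)x_K}{\Pr[K\text{ keeps }a]}\quad\text{if } K \text{ keeps } a.$$

Lemma 9 gives $y(a)\le1$. Put $Y=\sum_ay(a)$ and $U=\sum_{a\in S}y(a)(f(a)+\sigma(a))$. Then

$$\mathbb E[Y]=(1-\epsilon)(1+3\epsilon)k\in[(1+\epsilon)k,(1+2\epsilon)k],\qquad\mathbb E[U]=(1-\epsilon)\,val(x). \tag{11}$$

**Lemma 11.** $\mathrm{Var}[Y]=O_\epsilon(k^{5/3})$.

*Proof.* Let $Y^Q$ be the value of $Y$ after the two clocks of $Q$ are redrawn independently. The Efron–Stein inequality [19] states that
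$$\mathrm{Var}[Y]\le\frac12\sum_Q\mathbb E[(Y-Y^Q)^2].$$
Layers are active independently, each with probability at most $r_Q/\epsilon$. We will use that a sum of independent indicators with mean $m$ has $L^2$ norm at most $m+1$.

Call two distinct layers of the same level *neighbors* if one covers an item of the other. This relation is symmetric. By Eq. (7), the neighbors of $Q$ have total rate at most $|Q|\le R$. Let $\mathcal A_Q$ consist of $Q$ and its active neighbors. Then $\mathbb E[|\mathcal A_Q|^2]=O_\epsilon(1)$.

For a layer $Q'$ of level $j$, let $M_{Q'}$ count the active layers of lower levels that contain an item covered by $Q'$. For $j=0$ this count is zero. For $j\ge1$, the configuration of $Q'$ is not heavy. The layers containing an item $u$ have total rate at most $\sum_{K\ni u}x_K/\epsilon\le2w(u)/\epsilon$. Hence $\mathbb E[M_{Q'}]\le2k^{1/3}/\epsilon^2$.

Redrawing the clocks of $Q$ does not affect higher levels. At the level of $Q$, only layers in $\mathcal A_Q$ can change whether they are open or which items they keep. At lower levels, only items covered by these layers are affected. Thus

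$$|Y-Y^Q|\le R\sum_{Q'\in\mathcal A_Q}(1+M_{Q'}).$$

The set $\mathcal A_Q$ is independent of the counts $M_{Q'}$, which depend only on lower levels. Conditioning on $\mathcal A_Q$ and applying the triangle inequality in $L^2$ shows that the right side has second moment $O_\epsilon(k^{2/3})$.

Moreover, $Y=Y^Q$ unless $Q$ is active in one of the two draws. That event has probability at most $2r_Q/\epsilon$ and is independent of the right side. Finally, every configuration has an item with coefficient 1, so Eq. (5) gives $\sum_Qr_Q\le\sum_Kx_K/\epsilon\le2k/\epsilon$. Summing over $Q$ proves the lemma. ∎

**Proof of Lemma 5.** Let $\mathcal E$ be the event $k\le Y\le(1+3\epsilon)k$. By Eq. (11), Lemma 11 and Chebyshev's inequality, $\mathcal E$ fails with probability $O_\epsilon(k^{-1/3})$.

On $\mathcal E$ we have $|S|\ge Y\ge k$. The vector $y\cdot(k-|N|)/Y$ has entries in $[0,1]$ and sum $k-|N|$. By the choice of $S'$,

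$$\sum_{a\in S'}(f(a)+\sigma(a))\ge\frac{k-|N|}{Y}\,U\ge(1-6\epsilon)U.$$

Any $k$ items have total quality at most $\mathrm{OPT}$, and every share is at most $T$. So $U\le(1+Y/k)\mathrm{OPT}+TY$ always holds, and $\mathbb E[U^2]=O_\epsilon(\mathrm{OPT}^2)$. By the Cauchy–Schwarz inequality, the failure of $\mathcal E$ contributes only $O_\epsilon(k^{-1/6})\mathrm{OPT}$ to $\mathbb E[U]$.

Since $g\ge0$, Lemmas 8 and 10 and Eq. (11) now give

$$\mathbb E[g(X_T)]\ge(1-7\epsilon)\mathrm{LP}_T+\Pr[\mathcal E]\,H_T-T-O_\epsilon(k^{2/3})-O_\epsilon(k^{-1/6})\mathrm{OPT}.$$

For $k\ge k_0(\epsilon)$, we have $\Pr[\mathcal E]\ge1-\epsilon$, and the last three terms are $O(\epsilon)\mathrm{OPT}$. ∎

**Proof of Theorem 1.** We claim that, for every $\delta>0$,

$$\mathbb E[g(X)]\ge\Phi_\delta-O(\epsilon)\mathrm{OPT}. \tag{12}$$

If $k<k_0(\epsilon)$, the output is optimal. Suppose next that $n\le(1+5\epsilon)k$. By Lemma 2 with $K=V$ and Eq. (1), $mst(X)$ is at least the total length of the edges owned by the selected items. Therefore
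$$g(X)\ge\frac{k-1}{n-1}\,g(V)\ge(1-6\epsilon)\frac{\mathrm{OPT}}2,$$
where the last step uses Eq. (2). In all remaining cases, Eq. (12) follows from Lemmas 4 and 5.

Now take $\delta=2^\theta$, with $\theta$ uniform in $[0,1)$. For every $y>0$, the mean of $\lfloor y\rfloor_\delta$ is $y\int_0^12^{-\theta}d\theta=y/(2\ln2)$. Some $\delta$ therefore satisfies

$$\Phi_\delta\ge\frac{f(X^*)}2+\frac{mst(X^*)}{4\ln2}\ge\frac{\mathrm{OPT}}{4\ln2},$$

and Eq. (12) proves the theorem. ∎

The proof shows that the only constant-factor loss beyond $1/2$ comes from rounding lengths to powers of two.

**Corollary 1.** *If $f$ is modular and all nonzero distances are powers of two, Algorithm 1 achieves the ratio $1/2-O(\epsilon)$. On these instances, any constant ratio above $1/2$ is NP-hard to achieve, even for $f=0$.*

*Proof.* After rescaling, all nonzero distances have the form $\delta2^i$ for a single $\delta$. Then $\Phi_\delta=\mathrm{OPT}/2$, and Eq. (12) applies.

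The hardness follows from independent set, as in [11]. Give the edges of a graph length 1 and its non-edges length 2. If $k$ vertices induce $c$ connected components, their MST has weight $k-2+c$. The optimum is thus $2k-2$ if there is an independent set of size $k$, and at most $(1+\eta)k-2$ if every independent set has size at most $\eta k$. These cases are NP-hard to distinguish for every fixed $\eta>0$ [2, 12]. ∎

## 5 Analysis for Submodular Quality

For general $f$, we optimize quality and diversity separately and return the better solution. Dasgupta *et al.* [9] used this device for min-diversity. With Lemma 1 it already yields the constant $0.179$, which Theorem 1 improves.

**Theorem 2.** *For the problem in Definition 1 and every fixed $\epsilon>0$, a randomized polynomial-time algorithm returns a set $X$ with $|X|=k$ and*
$$\mathbb E[g(X)]\ge\Big(\frac1{4\ln2+\mathrm e/(\mathrm e-1)}-\epsilon\Big)\cdot\mathrm{OPT}.$$

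*Proof.* Put $\alpha=1/(4\ln2)-\epsilon$ and $\beta=1-1/\mathrm e$, where we may assume $\alpha>0$. Theorem 1, applied with zero quality, gives a set $X_1$ of $k$ items with $\mathbb E[mst(X_1)]\ge\alpha\cdot mst(X^*)$. The greedy algorithm for monotone submodular maximization gives a set $X_2$ of $k$ items with $f(X_2)\ge\beta f(X^*)$ [15]. The better of the two has expected value at least

$$\max\{\alpha\lambda\cdot mst(X^*),\ \beta f(X^*)\}\ge\frac{\mathrm{OPT}}{1/\alpha+1/\beta}.$$

The derivative of $1/(1/\alpha+1/\beta)$ with respect to $\alpha$ is at most 1, so the stated bound follows. ∎

## 6 Conclusion

This paper raises the approximation ratio for remote-MST in general metrics from $1/4$ to $1/(4\ln2)-\epsilon$. The same ratio holds for result diversification with modular quality, and it becomes the optimal $1/2-\epsilon$ when distances are powers of two.

We have not determined the threshold for general metrics, which now lies between $1/(4\ln2)$ and $1/2$. Finer levels would reduce the rounding loss, but our verification of Eq. (6) needs $2t_{j-1}\le t_j$. It is also open whether submodular quality permits the same ratio as modular quality. Finally, the exponent of the running time grows very quickly with $1/\epsilon$, so the algorithm is not practical. A natural next question is whether local search or an evolutionary algorithm can also exceed $1/4$.
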